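# Local Approximation of the Nearest Reversible Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billera and Diaconis proved that the Metropolis–Hastings chain is a nearest $\pi$-reversible chain to its proposal in an $L^1$ metric that omits the diagonal. They observed that this fails for total variation. We compute the total variation distance to the $\pi$-reversible chains and show that one chain is nearest in both metrics. We then construct maps that inspect only $r$ steps around each transition, are exactly optimal in the Billera–Diaconis metric, and are optimal in total variation up to a factor $1+1/(2r)$. No map of this range can guarantee a factor below $1+1/(2r+1)$ on all finite spaces. For off-diagonal $L^2$ metrics on finite spaces, the best worst-case factor is $1+\Theta(r^{-2})$. The total variation construction extends to complete separable metric spaces.

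## 1. INTRODUCTION

Consider a finite set $\mathbf X$, a positive probability $\pi$ on it, and a stochastic matrix $K$ which is easy to run but need have no relation to $\pi$. The algorithm of Metropolis et al. (1953) and Hastings (1970) turns $K$ into a sampler for $\pi$ by refusing some of its moves. The resulting chain $M(K)$ is determined by

$$\pi(x)M(K)(x,y)=\min\bigl(\pi(x)K(x,y),\,\pi(y)K(y,x)\bigr),\qquad x\ne y. \tag{1.1}$$

It belongs to the set $R(\pi)$ of stochastic matrices $N$ for which $\pi(x)N(x,y)$ is symmetric. The rule can be used on huge spaces because it is local: the entry at $(x,y)$ involves no third state.

Billera and Diaconis (2001) explained (1.1) as a projection. Their main theorem says that $M(K)$ minimizes

$$d(K,N)=\sum_{x\ne y}\pi(x)|K(x,y)-N(x,y)|$$

over $N\in R(\pi)$, and is the only minimizer lying below $K$ off the diagonal. They also pointed out two limitations. First, the theorem is false for

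$$d'(K,N)=\sum_{x,y}\pi(x)|K(x,y)-N(x,y)|.$$

This total variation metric has a direct probabilistic meaning: $d'/2$ is the least chance that coupled steps of $K$ and $N$, from a common start drawn from $\pi$, disagree. Second, an $L^2$ projection cannot be found pair by pair, because the row sums tie the entries together.

The projection viewpoint has since been developed in two directions. One gives explicit formulas. Diaconis and Miclo (2009) and Choi and Wolfer (2024) treat relative entropy and other $f$-divergences between generators. Choi and Huang (2020) show that the minimum in (1.1), the corresponding maximum, and their mixtures all minimize $d$ among reversible generators. In continuous time there is no bound on the off-diagonal row sums, so these problems split over pairs. Wolfer and Watanabe (2021) find information projections in discrete time, with the stationary law left free.

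The other direction is numerical. Nielsen and Weber (2015), Durastante, Gnazzo and Meini (2025) and Cipolla et al. (2026) compute nearest reversible chains in the Frobenius norm by optimizing over the whole matrix. Gillis and Van Dooren (2024) use linear programming for the entrywise $\ell^1$ problem without reversibility.

Here we ask how close to $K$ a local rule can come in the metrics left out by the theorem of Billera and Diaconis. For $d'$, the Metropolis rule is within a factor $2$ of the optimum. We extend it to maps $M_1,M_2,\ldots$, all exact minimizers of $d$, such that $M_r$ looks $r$ steps away and is within a factor $1+1/(2r)$ for $d'$. No rule of shorter range has this guarantee. The bound does not involve $|\mathbf X|$, $\pi$, or the number of moves available from a state. We also find the optimal order in $r$ for the off-diagonal $L^2$ problem.

For an example, let $\pi$ be uniform on three points and let $K$ rotate them. The Metropolis chain never moves, and it has $d=1$, $d'=2$. The chain $(K+K^T)/2$ has $d=d'=1$. It spends the probability that Metropolis leaves on the diagonal, half on proposed moves and half on their reversals. In general each state has only a limited amount to spend, and neighboring states must agree on how to use it.

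Section 2 states the results and proves the distance formula and the lower bounds. Section 3 constructs the maps. Section 4 passes to general spaces and, when the forward and reversed proposal laws are equivalent, gives an exactly reversible sampler using only proposals and Hastings ratios.

## 2. THE PROJECTION AND ITS RANGE

Write $\mathcal S(\mathbf X)$ for the stochastic matrices, $\wedge$ for the entrywise minimum, and $Q(x,y)=\pi(x)K(x,y)$. Put

$$m=Q\wedge Q^T,\qquad J=Q-m,\qquad c=J+J^T,\qquad b(x)=\sum_yJ(x,y).$$

Call $(x,y)$ an *arrow*, with tail $x$ and head $y$, if $J(x,y)>0$. A pair of states carries at most one arrow. The total

$$\delta=\sum_{x,y}J(x,y)=d(K,M(K))=d(K,R(\pi))$$

is the stationary rejection probability of the Metropolis chain. With $\delta'=d'(K,R(\pi))$, we have

$$\delta\le\delta'\le d'(K,M(K))=2\delta .$$

To measure locality, join distinct states $u,v$ when $K(u,v)+K(v,u)>0$. Let $B_r(x,y)$ be the set of states at graph distance less than $r$ from $\{x,y\}$. For fixed $\mathbf X$ and $\pi$, a map $T:\mathcal S(\mathbf X)\to R(\pi)$ has *range $r$* if the following holds for all $K$ and all $x\ne y$. The entry $T(K)(x,y)$ is unchanged when $K$ is replaced by a stochastic matrix that agrees with it at $(x,y)$, at $(y,x)$, and in the rows and columns indexed by $B_r(x,y)$.

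The Metropolis map has range $0$. No continuity or symmetry is required of $T$, and it may use moves that $K$ never makes.

Our main result is the following.

**THEOREM 1.** *Let $\mathbf X$ be finite, $\pi>0$ and $r\ge1$.*

*(a) For every $K$,*

$$\delta'=\delta+\max_{f:\mathbf X\to\{-1,0,1\}}\ \sum_{x,y}J(x,y)\min\bigl(f(x),-f(y)\bigr). \tag{2.1}$$

*Some $N\in R(\pi)$ with $N\ge M(K)$ off the diagonal minimizes $d(K,\cdot)$ and $d'(K,\cdot)$ simultaneously. The chain $M(K)$ minimizes $d'(K,\cdot)$ if and only if no state is both the head of an arrow and the tail of an arrow.*

*(b) There is an explicit map $M_r$ of range $r$ such that, for every $K$, we have $M_r(K)\ge M(K)$ off the diagonal, $d(K,M_r(K))=\delta$, and*

$$d'(K,M_r(K))\le\delta'+\frac{\delta}{2r}\le\Bigl(1+\frac1{2r}\Bigr)\delta'. \tag{2.2}$$

*(c) If $\pi$ is uniform and $|\mathbf X|\ge2r+2$, then for every map $T$ of range $r$ there is a $K\notin R(\pi)$ with*

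$$d'(K,T(K))\ge\Bigl(1+\frac1{2r+1}\Bigr)\delta'.$$

For the $L^2$ problem, fix weights $\omega(x,y)>0$ and set

$$D(K,N)^2=\sum_{x\ne y}\omega(x,y)\bigl(K(x,y)-N(x,y)\bigr)^2 .$$

The case $\omega\equiv1$ is the Euclidean geometry of Remark 2.3 of Billera and Diaconis (2001).

**THEOREM 2.** *Let $r\ge1$.*

*(a) For every finite $\mathbf X$, $\pi>0$ and $\omega>0$, there is an explicit map $L_r$ of range $r$ such that, for all $K$,*

$$D(K,L_r(K))^2\le\Bigl(1+\frac4{r(r+1)}\Bigr)D(K,R(\pi))^2 .$$

*(b) Let $\omega\equiv1$. There is a positive $\pi$ on $4r+2$ points such that every map $T$ of range $r$ satisfies, for some $K\notin R(\pi)$,*

$$D(K,T(K))^2\ge\Bigl(1+\frac1{9(2r+1)^2}\Bigr)D(K,R(\pi))^2 .$$

**REMARK 2.1.** For uniform $\pi$ and $|\mathbf X|\ge3$, we show below that a map of range $0$ cannot guarantee a factor below $2-1/(|\mathbf X|-1)$ for $d'$. Thus the Metropolis factor $2$ is the best one valid on all finite spaces at range $0$. Together with Theorem 1, this shows that the least range at which the factor $1+1/(2r)$ can always be guaranteed is exactly $r$. We do not determine where the best factor at range $r$ lies between $1+1/(2r+1)$ and $1+1/(2r)$.

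**REMARK 2.2.** Since $M_r(K)\ge M(K)$ off the diagonal, the theorem of Peskun (1973) applies. When $M(K)$ is irreducible, every ergodic average has asymptotic variance under $M_r(K)$ at most that under $M(K)$.

**REMARK 2.3.** With $u=(1+f)/2$, the proof of (2.1) gives

$$\delta'=2\max_{0\le u\le1}\sum_{x,y}J(x,y)\min\bigl(u(x),1-u(y)\bigr).$$

This maximum is the linear relaxation of the maximum directed cut problem studied by Trevisan (1998). Its half-integrality and its connection with matchings appear in Halperin and Zwick (2001). The point of (a) is that the same program measures the distance to reversibility.

In the three-state counterexample of Billera and Diaconis, the arrows have $J(2,1)=4/24$ and $J(1,3)=1/24$. Formula (2.1) gives $\delta'=1/3$, so the competitor they exhibit is in fact optimal.

The proofs use the following coordinates. For functions on $\{(x,y):c(x,y)>0\}$, let

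$$\langle g,h\rangle=\sum_{x,y}c(x,y)g(x,y)h(x,y).$$

Transposition is an isometry, and $\langle1,1\rangle=2\delta$. Define

$$\mathcal C=\Bigl\{a:\ 0\le a\le1,\ \ \sum_yc(x,y)a(x,y)\le b(x)\text{ for all }x\Bigr\},$$

and let $\mathcal C_s$ consist of its symmetric elements. For $a\in\mathcal C_s$, put

$$\pi(x)N_a(x,y)=m(x,y)+c(x,y)a(x,y),\qquad x\ne y,$$

and complete the rows on the diagonal. Thus $N_0=M(K)$. On each pair, $N_a$ mixes the minimum and maximum considered by Choi and Huang (2020).

**LEMMA 2.1.** *For $a\in\mathcal C_s$, the matrix $N_a$ lies in $R(\pi)$, and*

$$d(K,N_a)=\delta,\qquad d'(K,N_a)=2\delta-\langle a,1\rangle .$$

*Moreover, $\delta'=2\delta-\max_{a\in\mathcal C_s}\langle a,1\rangle$.*

**PROOF.** Since $\sum_ym(x,y)=\pi(x)-b(x)$,

$$\pi(x)N_a(x,x)-Q(x,x)=b(x)-\sum_yc(x,y)a(x,y)\ge0 .$$

Hence $N_a\in R(\pi)$, and the diagonal contributes $\delta-\langle a,1\rangle$ to $d'$. An arrow and its reversal together contribute $c(1-a)+ca=J$. This proves the first assertion.

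For the second we need a trimming operation. Let $a$ be symmetric with values in $[0,1]$. Put $H(x)=\sum_yc(x,y)a(x,y)$ and $\theta(x)=\min(1,b(x)/H(x))$, with $\theta(x)=1$ if $H(x)=0$. Then

$$a^\circ(x,y)=a(x,y)\min(\theta(x),\theta(y))$$

belongs to $\mathcal C_s$. Since $1-\min(\theta(x),\theta(y))\le(1-\theta(x))+(1-\theta(y))$,

$$\langle a-a^\circ,1\rangle\le2\sum_x\bigl(H(x)-b(x)\bigr)_+ . \tag{2.3}$$

Now take any $N\in R(\pi)$ and set $S(x,y)=\pi(x)N(x,y)$. Put $e=(m-S)_+$, diagonal included, and define the symmetric function $a$ by $ca=(S-m)_+\wedge c$. Entry by entry, $(Q-S)_+=e+J(1-a)$. As $Q$ and $S$ have the same total mass,

$$d'(K,N)=2\sum(Q-S)_+=2\sum e+2\delta-\langle a,1\rangle .$$

Also

$$H(x)\le\sum_y(S-m)_+(x,y)=b(x)+\sum_ye(x,y).$$

By (2.3), $\langle a-a^\circ,1\rangle\le2\sum e$. Therefore $d'(K,N_{a^\circ})\le d'(K,N)$. □

**PROOF OF THEOREM 1(a).** A maximizer in Lemma 2.1 gives the simultaneous minimizer. To compute the maximum, attach multipliers $2\lambda(x)\ge0$ to the row constraints. For symmetric $a$ with values in $[0,1]$, the Lagrangian is

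$$2\sum_{x,y}J(x,y)\Bigl[\lambda(x)+a(x,y)\bigl(1-\lambda(x)-\lambda(y)\bigr)\Bigr]. \tag{2.4}$$

Maximizing over $a$ and using linear programming duality gives

$$\max_{a\in\mathcal C_s}\langle a,1\rangle=\min_{\lambda\ge0}\ 2\sum_{x,y}J(x,y)\max\bigl(\lambda(x),1-\lambda(y)\bigr).$$

Replacing $\lambda$ by $\lambda\wedge1$ does not increase the sum. The substitution $f=1-2\lambda$ then yields (2.1), with $f$ ranging over $[-1,1]^{\mathbf X}$.

For $0<t<1$, the function $\phi_t(s)=\operatorname{sign}(s)\mathbf 1_{\{|s|>t\}}$ is odd and nondecreasing, and $\int_0^1\phi_t(s)\,dt=s$ for $|s|\le1$. So the sum in (2.1) at $f$ is the average of its values at $\phi_t\circ f$. Thus the three values $-1,0,1$ suffice.

Finally, $M(K)$ minimizes $d'$ exactly when $\mathcal C_s=\{0\}$. If an arrow $(x,y)$ has $b(y)>0$, a small positive value of $a$ on $\{x,y\}$ is feasible. If every head $y$ has $b(y)=0$, the row constraints and symmetry force $a=0$. □

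**PROOF OF THEOREM 1(c).** Label some of the states $0,\ldots,2r+1$, and multiply all distances by $|\mathbf X|$. Let $K_\circ$ send $i$ to $i+1$ modulo $2r+2$. Let $K_{s,t}$ send $i$ to $i+1$ for $s\le i<t$. Each of these chains fixes all remaining states.

For $N\in R(\pi)$, which here means that $N$ is symmetric, write $h_i=N(i-1,i)$. Then $h_i+h_{i+1}\le1$. A row in which $K$ sends $x$ to $y$ contributes $2(1-N(x,y))$ to the distance. Since $1-N(t,t)\ge h_t$,

$$d'(K_{s,t},N)\ge2\Bigl(t-s-\sum_{i=s+1}^{t-1}h_i\Bigr). \tag{2.5}$$

If $t-s=2r$, swapping the pairs $\{s,s+1\},\ldots,\{t-2,t-1\}$ shows that $d'(K_{s,t},R(\pi))\le2r$. The chain $(K_\circ+K_\circ^T)/2$ shows that $d'(K_\circ,R(\pi))\le2r+2$.

Let $\alpha$ be the largest entry of $T(K_\circ)$ on an arrow of the cycle. Then $T$ loses a factor at least $2(1-\alpha)$ at $K_\circ$. Rotate the labels so that this entry is at $(r,r+1)$.

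From now on let $h_i$ refer to $T(K_{0,2r+1})$. The matrices $K_\circ$ and $K_{0,2r+1}$ agree in the rows and columns indexed by $B_r(r,r+1)=\{1,\ldots,2r\}$. Hence $h_{r+1}=\alpha$.

Suppose $r$ is odd, and let $h_i'$ refer to $T(K_{0,2r})$. Shortening the path changes only entries with both indices in $\{2r,2r+1\}$. Thus $h_i'=h_i$ for $1\le i\le r$. Grouping consecutive terms in pairs gives

$$\sum_{i=1}^{r}h_i'\le\frac{r+1}2-\alpha,\qquad\sum_{i=r+1}^{2r-1}h_i'\le\frac{r-1}2 .$$

Suppose $r$ is even, and let $h_i'$ refer to $T(K_{1,2r+1})$. Now only entries with both indices in $\{0,1\}$ change. Thus $h_i'=h_i$ for $r+2\le i\le2r$, and

$$\sum_{i=2}^{r+1}h_i'\le\frac r2,\qquad\sum_{i=r+2}^{2r}h_i'\le\frac r2-\alpha .$$

In both cases (2.5) gives distance at least $2(r+\alpha)$ on the shortened path, which is a factor at least $1+\alpha/r$. It remains to note that

$$\max\Bigl(2-2\alpha,\ 1+\frac\alpha r\Bigr)\ge1+\frac1{2r+1},$$

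the two terms being equal at $\alpha=r/(2r+1)$. □

For the assertion in Remark 2.1, let $T$ have range $0$ and let $K$ send every state to $1$. Row $1$ of $T(K)$ has an off-diagonal entry at most $1/(|\mathbf X|-1)$. Label its column $0$. The entry is the same in $T(K_{0,2})$, and (2.5) gives the factor $2-1/(|\mathbf X|-1)$.

**PROOF OF THEOREM 2(b).** Put $n=2r+1$ and $\gamma=1/(4n)$. Take states $i\in\{-r,\ldots,r\}$, read modulo $n$, all of equal mass. Give each a companion $i'$ with $\pi(i')=\varepsilon\pi(i)$, where $0<\varepsilon<1$.

Define two chains $K^+$ and $K^-$. Both move from $i$ to $i-1$ or $i+1$ with probability $1/2$ each. From $i'$ they move to $i$ with probability

$$\kappa_i^\pm=\tfrac12\pm\gamma\mathbf 1_{\{i=0\}},$$

and otherwise stay. Neither is reversible. We omit the sign when a statement holds for both.

For $N\in R(\pi)$, write $N(i',i)=s_i$ and $N(i,i+1)=\frac12-\varepsilon u_i$. Reversibility and the row sum at $i$ give $u_{i-1}+u_i\ge s_i$. Moreover,

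$$\varepsilon^{-2}D(K,N)^2\ge\varepsilon^{-2}\sum(s_i-\kappa_i)^2+\sum s_i^2+2\sum u_i^2 . \tag{2.6}$$

For $-r\le i\le r$, set

$$\lambda_i^\pm=\tfrac18\pm(-1)^i\frac{\gamma(n-2|i|)}4,\qquad u_i^*=\lambda_i+\lambda_{i+1}.$$

Then $\lambda_i\ge1/16$, $|u_i^*-1/4|=\gamma/2$ and $u_{i-1}^*+u_i^*=\kappa_i$. The reversible chain with $s=\kappa$, $u=u^*$ and no other moves shows that

$$\varepsilon^{-2}D(K,R(\pi))^2\le E:=\sum\kappa_i^2+2\sum(u_i^*)^2\le\frac{49n}{96}.$$

The last step uses $\gamma\le1/12$.

Suppose the assertion fails for every $\varepsilon$, and apply the corresponding maps to $K^+$ and $K^-$. Since $B_r(r,-r)$ contains neither $0$ nor $0'$, the two outputs have $u_r^+=u_r^-$. By (2.6), along a sequence $\varepsilon\to0$ we have $s^\pm\to\kappa^\pm$, and the vectors $u^\pm$ converge. Their limits satisfy $u_r^+=u_r^-$,

$$g_i:=u_{i-1}+u_i-\kappa_i\ge0,\qquad 2\sum\bigl(u_i^2-(u_i^*)^2\bigr)\le\frac E{9n^2}<\frac1{16n}. \tag{2.7}$$

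The alternating sum $\sum_{i=-r}^r(-1)^i(\kappa_i+g_i)$ telescopes to $2(-1)^ru_r$, so it is the same for both signs. Therefore $\sum g_i^++\sum g_i^-\ge2\gamma$. For a sign with $\sum g_i\ge\gamma$,

$$2\sum\bigl(u_i^2-(u_i^*)^2\bigr)\ge4\sum u_i^*(u_i-u_i^*)=4\sum\lambda_ig_i\ge\frac\gamma4=\frac1{16n}.$$

This contradicts (2.7). □

## 3. DEVELOPING THE MAPS

Lemma 2.1 asks for a large element of $\mathcal C_s$. Two requirements are involved. Membership in $\mathcal C$ concerns one row at a time, and symmetry concerns one pair at a time. We attend to them in turn.

Write $[s]_u^v$ for the point of $[u,v]$ nearest to $s$. The orthogonal projection $P$ onto $\mathcal C$ is

$$(Pz)(x,y)=\bigl[z(x,y)-\tau(x)\bigr]_0^1,$$

where $\tau(x)$ is the least nonnegative number for which the constraint at $x$ holds. In particular, for every $a\in\mathcal C$ and every $x$,

$$\sum_yc(x,y)\,(z-Pz)(x,y)\,(Pz-a)(x,y)\ge0 . \tag{3.1}$$

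Indeed, $(z-\tau-Pz)(Pz-a)\ge0$ entrywise, and the constraint at $x$ is tight if $\tau(x)>0$.

Start with $z_1\equiv1$, and for $k\ge1$ set

$$a_k=Pz_k,\qquad w_k=2a_k-z_k,\qquad t_k=\bigl[w_k-w_k^T\bigr]_{-1}^{1},\qquad z_{k+1}=1+w_k-t_k . \tag{3.2}$$

The average $\bar a=(a_1+\cdots+a_r)/r$ lies in $\mathcal C$ but need not be symmetric. As in (1.1), we settle any disagreement by taking the smaller value:

$$\hat a=\bar a\wedge\bar a^T\in\mathcal C_s,\qquad M_r(K)=N_{\hat a}. \tag{3.3}$$

With Lemma 2.1, the next proposition proves Theorem 1(b).

**PROPOSITION 3.1.** *The map $M_r$ has range $r$, and for every $a\in\mathcal C_s$,*

$$\langle a,1\rangle-\langle\hat a,1\rangle\le\frac\delta{2r}.$$

**PROOF.** Row $x$ of $a_1$ is determined by row and column $x$ of $K$. The entry $z_{k+1}(x,y)$ uses only $w_k(x,y)$ and $w_k(y,x)$. By induction, row $x$ of $a_k$ and of $w_k$ is determined by the rows and columns of states within distance $k-1$ of $x$. This gives the range.

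Let $\sigma=\operatorname{sign}(\bar a-\bar a^T)$ and $g=(1-\sigma)/2$. The function $\sigma$ is antisymmetric, hence orthogonal to symmetric functions. Also $\langle\bar a,\sigma\rangle=\frac12\langle|\bar a-\bar a^T|,1\rangle$. It follows that

$$\langle a,1\rangle=2\langle a,g\rangle,\qquad\langle\hat a,1\rangle=2\langle\bar a,g\rangle . \tag{3.4}$$

Put $e_k=z_k-a-g$ and $e_k'=w_k-a+g$. Their sum is $2(a_k-a)$ and their difference is $2(z_k-a_k-g)$. By (3.1),

$$\|e_k\|^2-\|e_k'\|^2=4\langle a_k-a,\,z_k-a_k-g\rangle\ge4\langle a-a_k,g\rangle . \tag{3.5}$$

Next, $e_{k+1}=e_k'+\sigma-t_k$ and $e_k'-(e_k')^T=w_k-w_k^T-\sigma$. Since $\sigma-t_k$ is antisymmetric,

$$\|e_{k+1}\|^2-\|e_k'\|^2=\langle w_k-w_k^T-t_k,\ \sigma-t_k\rangle\le0 . \tag{3.6}$$

The last inequality holds entrywise, because $|\sigma|\le1$ and $t_k$ is the point of $[-1,1]$ nearest to $w_k-w_k^T$.

Combine (3.5) and (3.6) and sum over $k\le r$. Since $e_1=(\frac12-a)+\frac12\sigma$ is an orthogonal decomposition,

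$$4r\langle a-\bar a,g\rangle\le\|e_1\|^2=\bigl\|\tfrac12-a\bigr\|^2+\tfrac14\|\sigma\|^2\le\tfrac12\langle1,1\rangle=\delta .$$

Now apply (3.4). □

**REMARK 3.1.** The first map has a closed form. With $\beta(x)=b(x)/\sum_yc(x,y)$, set to $0$ if the denominator vanishes,

$$\pi(x)M_1(K)(x,y)=m(x,y)+c(x,y)\min\bigl(\beta(x),\beta(y)\bigr),\qquad x\ne y.$$

It is always within a factor $3/2$ of the optimum for $d'$. If $\pi$ is stationary for $K$, then $\beta=1/2$ at the ends of all arrows. In that case $M_1(K)$ is the average of $K$ and its time reversal, and it is exactly optimal. Multiplying $\pi$ by a constant does not change (3.2), so no $M_r$ needs the normalizing constant.

**REMARK 3.2.** The recursion (3.2) is an instance of Peaceman–Rachford splitting (Lions and Mercier, 1979). Telescoping bounds for averaged iterates are standard; see Davis and Yin (2016). The particular splitting and starting point are what give exact reversibility after any number of rounds, with a constant matching Theorem 1(c) to first order.

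Local algorithms for flows and packing problems, and lower bounds from instances that look alike nearby, are familiar in distributed computing. See Csóka (2010) and Kuhn, Moscibroda and Wattenhofer (2016). The radii in those results depend on the degrees or the size of the graph.

The $L^2$ maps follow the same plan, with the splitting replaced by an accelerated gradient method on the dual problem. The averaging argument is that of Nesterov (2005).

**PROOF OF THEOREM 2(a).** We work with off-diagonal arrays. Put $\tilde\omega(x,y)=\omega(x,y)/\pi(x)^2$ and, entrywise,

$$W=\frac{\tilde\omega+\tilde\omega^T}2,\qquad q=\frac{\tilde\omega Q+\tilde\omega^TQ^T}{2W}.$$

In this proof the inner product has weights $W$. Let $\mathcal D$ be the set of nonnegative arrays whose row $x$ sums to at most $\pi(x)$ for each $x$. Its symmetric elements $S$ correspond to chains $N\in R(\pi)$ through $S(x,y)=\pi(x)N(x,y)$. Completing the square on each pair gives

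$$D(K,N)^2=D_0^2+\|S-q\|^2, \tag{3.7}$$

where $D_0^2\ge0$ does not depend on $N$. Let $S^*$ be the minimizer.

Write $F(p)=\frac12\|p-q\|^2$ and $Ap=(p-p^T)/2$. For antisymmetric $\eta$, define

$$G(\eta)=\min_{p\in\mathcal D}\bigl\{F(p)+\langle\eta,p\rangle\bigr\}\le F(S^*).$$

The minimizer is

$$p(\eta)(x,y)=\bigl(q(x,y)-\eta(x,y)-\tau(x)/W(x,y)\bigr)_+,$$

with $\tau(x)\ge0$ the least value making row $x$ feasible.

Let $\alpha_k=k/2$ and $\Lambda_k=\alpha_1+\cdots+\alpha_k=k(k+1)/4$, so that $\alpha_k^2\le\Lambda_k$. Starting from $v_0=\zeta_0=0$, set

$$\eta_k=\frac{\Lambda_{k-1}\zeta_{k-1}+\alpha_kv_{k-1}}{\Lambda_k},\qquad p_k=p(\eta_k),$$

$$v_k=v_{k-1}+\alpha_kAp_k,\qquad\zeta_k=\frac{\Lambda_{k-1}\zeta_{k-1}+\alpha_kv_k}{\Lambda_k}.$$

Put $\bar p=\Lambda_r^{-1}\sum_{k\le r}\alpha_kp_k$, and let $L_r(K)$ correspond to $S=\bar p\wedge\bar p^T$. All these arrays vanish on pairs not joined by $K$. The induction used in Proposition 3.1 therefore shows that $L_r$ has range $r$.

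Let $\ell_k(\eta)=F(p_k)+\langle\eta,p_k\rangle$. For $p\in\mathcal D$, strong convexity gives

$$F(p)+\langle\eta_k,p\rangle\ge\ell_k(\eta_k)+\tfrac12\|p-p_k\|^2.$$

Adding $\langle\eta-\eta_k,p\rangle$ and minimizing over $p$ yields the first inequality in

$$\ell_k(\eta)-\tfrac12\|\eta-\eta_k\|^2\le G(\eta)\le\ell_k(\eta).$$

The second follows from the definition of $G$. Since $\zeta_k-\eta_k=\alpha_k(v_k-v_{k-1})/\Lambda_k$,

$$\begin{aligned}
\Lambda_kG(\zeta_k)&\ge\Lambda_{k-1}\ell_k(\zeta_{k-1})+\alpha_k\ell_k(v_k)-\tfrac12\|v_k-v_{k-1}\|^2\\
&\ge\Lambda_{k-1}G(\zeta_{k-1})+\alpha_kF(p_k)+\tfrac12\|v_k\|^2-\tfrac12\|v_{k-1}\|^2 .
\end{aligned}$$

Here we used $\alpha_k\langle v_k,p_k\rangle=\langle v_k,v_k-v_{k-1}\rangle$. Sum over $k$, and use convexity of $F$, $v_r=\Lambda_rA\bar p$ and $G\le F(S^*)$. The result is

$$\|\bar p-q\|^2+\Lambda_r\|A\bar p\|^2\le\|S^*-q\|^2 .$$

Finally, $S=(\bar p+\bar p^T)/2-|A\bar p|$ and $q$ is symmetric. The triangle and Cauchy–Schwarz inequalities give

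$$\|S-q\|\le\|\bar p-q\|+\|A\bar p\|\le(1+\Lambda_r^{-1})^{1/2}\|S^*-q\|.$$

Substituting in (3.7) finishes the proof. □

## 4. GENERAL STATE SPACES

Now let $\pi$ be a Borel probability on a complete separable metric space $\mathbf X$, and let $K$ be any Markov kernel. No densities are assumed. Starting from $Q(dx,dy)=\pi(dx)K(x,dy)$, define $m$, $J$ and $c$ as measures, and let $b$ be the first marginal of $J$. Let $d'(K,N)$ be the total mass of $|Q-\pi\otimes N|$, and let $d(K,N)$ be its mass off the diagonal. Kernels are identified if they agree $\pi$-almost everywhere.

**PROPOSITION 4.1.** *In this setting, (2.1) holds with an integral against $J$ and a supremum over Borel $f$. Some reversible kernel dominating $M(K)$ off the diagonal minimizes both $d$ and $d'$. The recursion (3.2)–(3.3) defines a reversible kernel $M_r(K)$ which dominates $M(K)$ off the diagonal, minimizes $d$, and satisfies (2.2).*

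**PROOF.** For a symmetric measure $S$ we have $c\le|Q-S|+|Q-S|^T$. Since $c$ does not charge the diagonal, $d(K,N)\ge\delta$ for all reversible $N$.

Work in $L^2(c)$, and read the row constraint as saying that the first marginal of $ac$ is at most $b$. For $a\in\mathcal C_s$, add to $m+ac$ the diagonal measure that makes its marginals $\pi$. Disintegrating gives $N_a$. The proof of Lemma 2.1 applies to measures, with $H$ the first marginal of $ac$ and $\theta=d(H\wedge b)/dH$. The maximum is attained because $\mathcal C_s$ is closed, bounded and convex, hence weakly compact.

The Lagrangian (2.4) is affine and continuous in each variable. Here $a$ ranges over a weakly compact convex set, and $\lambda$ over the bounded nonnegative Borel functions with the uniform norm. Under these conditions the minimax theorem of Sion (1958) allows the maximum and infimum to be exchanged. The rest of the derivation of (2.1) is unchanged.

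Finally, disintegrate $c(dx,dy)=\nu(dx)c_x(dy)$, where $\nu$ is the first marginal of $c$. The constraint becomes $\int a(x,y)\,c_x(dy)\le(db/d\nu)(x)$. For bounded Borel $z$, the threshold $\tau$ is bounded and Borel, and (3.1) holds as an integral against $c_x$. The estimate in Proposition 3.1 follows as before. □

On a continuous space, or when $K$ has long rows, even a short range involves sums that cannot be evaluated. They can be replaced by samples without losing exact reversibility. The construction is a form of delayed rejection (Tierney and Mira, 1999). Trees of proposals have been used in a different way by Luo and Tjelmeland (2019).

Assume that $Q$ and $Q^T$ are mutually absolutely continuous. On a finite space this says that $K(x,y)>0$ exactly when $K(y,x)>0$. Choose a positive finite version of the Hastings ratio $\rho=dQ^T/dQ$ with $\rho(y,x)=1/\rho(x,y)$ everywhere (Tierney, 1998). Put $j=(1/\rho-1)_+$. Then

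$$J=(1-\rho)_+\,Q=j\cdot\bigl(\pi\otimes M(K)\bigr). \tag{4.1}$$

Fix $r\ge1$ and $n\ge2$. Take the infinite tree in which every vertex has degree $n$, and two adjacent vertices $o,o'$. A step of the kernel $M_{r,n}$ from $x$ is as follows.

1. Propose $y$ from $K(x,\cdot)$. With probability $\min(1,\rho(x,y))$, move to $y$ and stop.
2. Otherwise set $X_o=x$ and $X_{o'}=y$. Working outward from $o$, label each remaining vertex by an independent step of $M(K)$ from its parent's label.
3. For adjacent $v,w$, put $\tilde J(v,w)=j(X_v,X_w)$. Form $\tilde c$ and $\tilde b$ from $\tilde J$ as in Section 2, and compute $\hat a$ on the tree by (3.2)–(3.3).
4. For each neighbor $v$ of $o$, move to $X_v$ with probability $\tilde c(o,v)\hat a(o,v)/\tilde b(o)$. With the remaining probability, stay at $x$.

After a rejection $\tilde b(o)>0$, and the row constraint shows that the probabilities in step 4 sum to at most one. Only labels within distance $r+1$ of $o$ are needed. A step therefore uses at most $n\sum_{i=0}^r(n-1)^i\le n^{r+1}$ draws from $K$, each with one evaluation of $\rho$.

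**THEOREM 3.** *Suppose $Q$ and $Q^T$ are mutually absolutely continuous. Then $M_{r,n}$ is $\pi$-reversible, dominates $M(K)$ off the diagonal, and minimizes $d(K,\cdot)$. Moreover,*

$$d'(K,M_{r,n})\le\delta'+\frac\delta{2r}+\varepsilon_n,$$

*where $\varepsilon_n$ depends on $K$ and $\pi$ but not on $r$, tends to $0$ as $n\to\infty$, and satisfies $\varepsilon_n^2\le n^{-1}\int j\,dJ$. In particular, if $\rho\le L$, then $\varepsilon_n^2\le(L-1)\delta/n$.*

**PROOF.** Let $\mathbb E$ refer to the labeling in which $X_o$ has law $\pi$ and every other label, including $X_{o'}$, is a Metropolis step from its parent's. By reversibility, this law is invariant under all automorphisms of the tree.

Consider bounded functions $g(v,w)$ of an oriented edge and the labeling which are unchanged when an automorphism is applied to both. Define

$$\langle g,h\rangle=\mathbb E\bigl[(\tilde cgh)(o,o')\bigr]=\frac1n\,\mathbb E\sum_{v\sim o}(\tilde cgh)(o,v).$$

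The first expression shows that transposition is an isometry and, by (4.1), that $\langle1,1\rangle=2\delta$. The second shows that (3.1) implies $\langle z-Pz,Pz-a\rangle\ge0$. These are the only properties of the inner product used in Proposition 3.1. Hence

$$\langle\hat a,1\rangle\ge\langle a^\circ,1\rangle-\frac\delta{2r} \tag{4.2}$$

for each symmetric function $a^\circ$ of this kind which takes values in $[0,1]$ and satisfies the row constraints on the tree.

Next we identify the kernel. Start the algorithm from $\pi$. By (4.1), the law of the labeling on the event of rejection has density $\tilde J(o,o')$ with respect to the law above. So, for bounded Borel $\varphi$, the moves made in step 4 contribute

$$\mathbb E\Bigl[\frac{\tilde J(o,o')}{\tilde b(o)}\sum_{v\sim o}(\tilde c\hat a)(o,v)\,\varphi(X_o,X_v)\Bigr]$$

to the integral of $\varphi$ against $\pi\otimes M_{r,n}$. The sum vanishes when $\tilde b(o)=0$, and the integrand is then read as $0$. By symmetry among the neighbors of $o$, we may replace $\tilde J(o,o')$ by $\tilde b(o)/n$. The contribution becomes

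$$\mathbb E\bigl[(\tilde c\hat a)(o,o')\varphi(X_o,X_{o'})\bigr]=\int a\varphi\,dc,$$

where

$$a(x,y)=\mathbb E\bigl[\hat a(o,o')\mid X_o=x,\ X_{o'}=y\bigr].$$

The function $a$ is symmetric. Averaging the row constraint at $o$ given $X_o$ shows that $a\in\mathcal C_s$. Thus $M_{r,n}=N_a$. This proves the first assertions and gives

$$d'(K,M_{r,n})=2\delta-\langle\hat a,1\rangle. \tag{4.3}$$

Let $a^*\in\mathcal C_s$ be optimal, so that $\int a^*\,dc=2\delta-\delta'$. Place the values $a^*(X_v,X_w)$ on the tree and trim them as in Lemma 2.1 to obtain $a^\circ$. For $v\sim o$, put

$$\xi_v=\tilde c(o,v)a^*(X_o,X_v)-\tilde J(o,v).$$

These variables are integrable. Given $X_o$, they are independent and identically distributed, and their conditional mean $\mu$ is nonpositive because $a^*\in\mathcal C$. The argument for (2.3) gives

$$\int a^*\,dc-\langle a^\circ,1\rangle\le\frac2n\,\mathbb E\Bigl(\sum_{v\sim o}\xi_v\Bigr)_+\le\mathbb E\Bigl|\frac1n\sum_{v\sim o}\xi_v-\mu\Bigr|=:\varepsilon_n .$$

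With (4.2) and (4.3), this is the claimed bound.

The conditional law of large numbers in $L^1$ and dominated convergence give $\varepsilon_n\to0$. Since $j(x,y)j(y,x)=0$,

$$n\varepsilon_n^2\le\mathbb E\,\xi_{o'}^2=\int\bigl((a^*)^2+(1-a^*)^2\bigr)j\,dJ\le\int j\,dJ .$$

If $\rho\le L$, then also $1/\rho\le L$, and so $j\le L-1$. □

**REMARK 4.1.** Suppose $\rho\le L$ and $0<\varepsilon<1$. Taking $r=\lceil1/\varepsilon\rceil$ and $n=\lceil4L/\varepsilon^2\rceil$ gives an exactly reversible chain with $d'(K,M_{r,n})\le\delta'+\varepsilon$. The number of proposals per step is bounded in terms of $L$ and $\varepsilon$ alone, whatever the state space. This bound grows very quickly as $\varepsilon$ decreases, and we make no claim about efficiency per evaluation.
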